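# Relay-Reduce: The Optimal Error Exponent for Light Keys in Compressed Count-Min Sketches with Few Probes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cluster-Reduce (Zhao et al., KDD 2021) compresses a Count-Min sketch with $w$ counters into one short indicator per counter and about $w/\lambda$ representative values. With 1-bit indicators, its analysis bounds the average counter error by $O(\sqrt\lambda)$ times the mean counter. We determine how accurate such compression can be for *light* keys, those with frequency at most $n/w$ in a stream of $n$ items, including absent keys.

We consider all schemes that see only the sketch, store $O(w)$ indicators and at most $2w/\lambda$ representatives, and never underestimate. A query reads $q$ indicators adaptively and returns a minimum of representatives. We assume $d$ fully random hash functions, fix $d$, $q$ and the indicator length, and take $\lambda$ large and $w$ sufficiently large in terms of $\lambda$.

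The optimal worst-case expected error is then $\Theta(\lambda^{1/G})$ times the mean counter, where $G$ is the value of a finite communication game. For 1-bit indicators and $q\le d$, we prove that $G=2,6,42,1806,\dots$ for $q=1,2,3,4,\dots$, one less than the numbers of Sylvester's sequence. With three hash functions and three probes, the optimum is thus $\Theta(\lambda^{1/42})$, whereas Cluster-Reduce incurs $\Omega(\lambda^{1/4})$ under every classification strategy. An explicit algorithm, Relay-Reduce, attains the optimal order.

**Keywords:** Sketch Compression, Bit-Probe Complexity, Lower Bounds

## 1 INTRODUCTION

### 1.1 Background and Motivation

A Count-Min (CM) sketch [2] estimates the frequency of a key by the smallest of $d$ hashed counters. The estimate is never too low, and its expected error is at most the mean counter $\bar A$. When bandwidth is scarce, a device compresses its sketch before sending it, and the receiver should be able to query the result without decompression.

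Zhao et al. [1] introduced a two-part format for this purpose. Every counter keeps a $\mu$-bit *indicator*, and only about one counter in $\lambda$ keeps a full value, called a *representative*. A query reads $d$ indicators and reports a minimum of representatives. We ask how small the error can be with this storage and this number of indicator reads, if the indicators may encode anything at all.

We measure the error on light keys. All but at most $w$ keys are light. They include absent keys, which matter in the partial key estimation task of [1], where a key is queried in sketches that never saw it.

### 1.2 Limitations of Prior Art

Hokusai [3] and Elastic [4] replace $\lambda$ adjacent counters by their sum or their maximum, which gives expected error at most $\lambda\bar A$. For Cluster-Reduce with 1-bit indicators, Theorem 6.2 of [1] improves this to $O(\sqrt\lambda\,\bar A)$ for an absent key. No lower bound is given there.

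Cluster-Reduce rounds each counter up and then applies the ordinary CM query. Each of its $d$ probes is therefore chosen without regard to what the earlier probes returned. We show that this design loses a power of $\lambda$ whenever $d\ge2$.

### 1.3 Our Proposed Algorithm

In Relay-Reduce, each probe decides which question the next probe asks. Suppose the first counter turns out to exceed $t\bar A$. For a light key this has probability $O(1/t)$, so the rest of the query can afford thresholds that are $t$ times coarser.

On a logarithmic scale, the exponents of these probabilities add, while the answer only has to cover the smallest counter. This leads to the *min–sum game*: $d$ players hold integers, and with $q$ short messages they must name a number between the minimum and the sum. Every protocol for this game gives a compression scheme. Our main technical result is the converse: no scheme has a better exponent than the best protocol.

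### 1.4 Contributions

The bounds below assume fully random hashing, fixed $d,q,\mu$, large $\lambda$, and $w$ sufficiently large in terms of $\lambda$. Let $G$ be the largest input range for which the game can be solved.

- Relay-Reduce has expected error $O(\lambda^{1/G}\bar A)$ on every light key (Theorem 4.3).
- Every scheme in the model of §2.1 has expected error $\Omega(\lambda^{1/G}\bar A)$ on the absent keys of one explicit stream (Theorem 4.6). The indicators may be arbitrary functions of the whole sketch, and each probe may depend on all $d$ hash values.
- We determine $G$ whenever $q\le d$, for every indicator length (Theorem 4.2).
- For $d\ge2$, no classification strategy brings Cluster-Reduce to the optimal exponent (Theorem 4.7).

**Table 1: Order of the worst-case expected error of an absent key, in units of $\bar A$, with 1-bit indicators and $q=d$.**

| $d$ | Upper bound from [1] | Lower bound for Cluster-Reduce | Optimum over all schemes |
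|---|---|---|---|
| 1 | $\lambda^{1/2}$ | $\lambda^{1/2}$ | $\lambda^{1/2}$ |
| 2 | $\lambda^{1/2}$ | $\lambda^{1/3}$ | $\lambda^{1/6}$ |
| 3 | $\lambda^{1/2}$ | $\lambda^{1/4}$ | $\lambda^{1/42}$ |
| 4 | $\lambda^{1/2}$ | $\lambda^{1/5}$ | $\lambda^{1/1806}$ |

These results are asymptotic. The constants are not tuned, the general lower bound needs very large $w$, and we claim no gain at the small ratios tested in [1]. For keys that are not light, we prove only that Relay-Reduce is never worse than Elastic with the same $\lambda$.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Sketches and Compression Schemes

As in [1], a CM sketch is a single array $A$ of $w$ counters. An item with key $e$ adds 1 to $A[h_j(e)]$ for each $j=1,\dots,d$. All hash values are independent and uniform in $[w]=\{1,\dots,w\}$. After $n\ge1$ items, the mean counter is $\bar A=dn/w$. A key with frequency $f_e$ is *light* if $f_e\le n/w$.

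Throughout, $d,q,\mu\ge1$, and
$$K=2^\mu,\qquad N=1+K+\dots+K^{q-1}.$$
Thus $N$ counts the internal nodes of the complete $K$-ary tree of depth $q$.

**Scheme:** A *$(q,\lambda,\beta)$-scheme* maps $A$, by any rule, to an array $I$ of at most $\beta w$ indicators and an array of at most $2w/\lambda$ representatives. An indicator takes one of $K$ values, and a representative is a nonnegative real number.

For each $x\in[w]^d$, the scheme has a fixed complete $K$-ary decision tree $T_x$ of depth $q$. Each internal node reads an indicator, and each leaf returns the minimum of a nonempty set of representatives. A key with hash values $x$ is answered by $T_x$. We require
$$\operatorname{Ans}(x)\ge\min_j A[x_j]\quad\text{whenever } x_1,\dots,x_d \text{ are distinct.}\tag{1}$$
This expresses one-sided error for a compressor that sees only $A$, since $A$ is consistent with a key at $x$ having that frequency.

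**Loss:** The *loss* of a scheme is the supremum of $\mathbb E[\operatorname{Ans}-f_e]/\bar A$ over all streams and all light keys $e$. The expectation is over the hash functions.

**Cluster-Reduce:** The array is cut into *groups* of $\lambda$ adjacent counters. The counters of a group share $K$ candidate representatives. Each indicator selects a candidate that is at least as large as its counter, and a query returns the least of its $d$ selected values. For large $w$, this is a $(d,\lambda,1)$-scheme.

### 2.2 Related Work for Compressing Sketches

Other work adapts the compression ratio to each node's traffic [5] or compresses sketches linearly [6]. Sublime [7] stores variable-length counters and proves space lower bounds. Its queries process whole machine words. We count individual indicators, and our lower bound has no practical force against decoders that read that many bits.

Compact approximators [8] store upper bounds by taking maxima on insertion and minima on query. Bloom maps [9] retrieve a value by testing hashed bits along a tree. Letting earlier messages set later quantization thresholds is known from distributed quantization, including for computing extrema [10, 11]. Relay-Reduce uses these ideas. To our knowledge, the min–sum game, its solution and the resulting exponents are new.

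### 2.3 Related Work for Lower Bounds

Few-probe lower bounds are known for set membership [12] and locally decodable source coding [13]. The classical simulation of probes by communication [14] has two parties, the query and the memory. Ours has one player per hashed counter and sends no addresses.

Our proof borrows three tools. The first is to separate frequently read cells from the others and sample the latter, following Katz and Trevisan [15] and the daisy method [16]. The second is the Cauchy–Schwarz doubling argument of Conlon et al. [17]. The third is the weak regularity argument of Frieze and Kannan [18]. We prove the versions that we need.

## 3 THE RELAY-REDUCE ALGORITHM

We first describe the game and a protocol for it, and then turn protocols into compressed sketches.

### 3.1 The Min–Sum Game

**Protocols:** There are $d$ players, each holding a private input. A *protocol* is a complete $K$-ary tree of depth $q$. At each internal node, a designated player chooses the branch as a function of that player's input. Each leaf carries an integer output. The inputs reaching any node form a *box* $E_1\times\dots\times E_d$.

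**The Game:** In the game of size $L$, the inputs are $u_1,\dots,u_d\in\{0,\dots,L-1\}$. The output $V$ must always satisfy
$$\min_j u_j\le V\le u_1+\dots+u_d .$$
Let $G=G(d,q,K)$ be the largest size for which such a protocol exists. Clearly $G\ge K$. Define
$$g_0=1,\qquad g_{k+1}=g_k+g_k^2+\dots+g_k^K .$$
For $K=2$, the numbers $g_k+1$ form Sylvester's sequence $2,3,7,43,1807,\dots$

**The Relay Protocol:** In $\mathrm{Relay}(k,b)$, each of $k$ players speaks once. If $k=0$, the output is $b-1$. Otherwise, put
$$c_0=0,\qquad c_{i+1}=(b+c_i)\,g_{k-1}\quad(0\le i<K).$$
The first player announces the largest $i\le K-1$ with $c_i\le u_1$. The remaining players then run $\mathrm{Relay}(k-1,b+c_i)$. Theorem 4.2 shows that $\mathrm{Relay}(q,1)$ is optimal when $q\le d$.

**Example:** Three one-bit messages solve the game of size 42 as follows.

| First message | Second message | Third question | $V$ if no | $V$ if yes |
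|---|---|---|---|---|
| $u_1<6$ | $u_2<2$ | $u_3\ge1$? | 0 | 1 |
| $u_1<6$ | $u_2\ge2$ | $u_3\ge3$? | 2 | 5 |
| $u_1\ge6$ | $u_2<14$ | $u_3\ge7$? | 6 | 13 |
| $u_1\ge6$ | $u_2\ge14$ | $u_3\ge21$? | 20 | 41 |

### 3.2 From a Protocol to a Compressed Sketch

Fix a protocol for the game of size $G$, with outputs capped at $G-1$. Put $r=\lambda^{1/G}$ and
$$t_a=(Nr^{a+1}+1)\bar A\quad(0\le a\le G-2),\qquad t_{G-1}=\infty .$$

**Compression:** Cut $A$ into *blocks* of $N$ adjacent counters. The *level* of a block is the least $a$ such that its largest counter is at most $t_a$. For each block and each internal node of the protocol, store one indicator. It holds the message that the node's speaker would send if its input were the block's level.

Separately, cut $A$ into groups of $\lambda$ adjacent counters. The representatives are the group maxima, together with the finite thresholds $t_V$ for which $V$ is an output of the protocol.

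**Direct Query:** Given $x$, walk down the protocol tree. At a node where player $j$ speaks, read that node's indicator in the block containing $x_j$. At a leaf with output $V$, return the minimum of $t_V$ and the maxima of the groups containing $x_1,\dots,x_d$.

**Complexity Analysis:** There are exactly $w$ indicators, as in Cluster-Reduce, and at most $w/\lambda+K^q$ representatives. For a fixed protocol, compression takes $O(w)$ operations. A query reads $q$ indicators and at most $d+1$ representatives.

## 4 MATHEMATICAL ANALYSIS

We solve the game and bound the error of Relay-Reduce. We then prove lower bounds for all schemes and for Cluster-Reduce.

### 4.1 The Value of the Game

A *listing* of a rooted tree is an ordering $v_0,v_1,\dots$ of its vertices in which parents precede their children. It defines
$$y(v_0)=1,\qquad y(v_i)=y(v_{i-1})+y(\operatorname{parent}(v_i)).$$
Its *value* is the last of these numbers. Let $B_0$ be a single vertex. Let $B_q$ be a root whose child subtrees are $K-1$ copies of $B_k$ for each $k<q$.

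**Lemma 4.1.** *Every listing of $B_q$ has value at most $g_q$.*

The proof is in Appendix A.

**Theorem 4.2.** *For all $d,q,K$, we have $G(d,q,K)\le g_q$. Equality holds when $q\le d$.*

*Proof.* We first show by induction on $k$ that the output of $\mathrm{Relay}(k,b)$ satisfies
$$\min(u_1,\dots,u_k,\;bg_k-1)\le V\le b-1+u_1+\dots+u_k .$$
The case $k=0$ is immediate. For $k\ge1$, the upper bound follows from $c_i\le u_1$. Induction also gives $V\ge\min(u_2,\dots,u_k,c_{i+1}-1)$. If $i<K-1$, then $c_{i+1}-1\ge u_1$. If $i=K-1$, then $c_{i+1}=bg_k$. This proves the lower bound. So for $q\le d$, the first $q$ players solve the game of size $g_q$ by running $\mathrm{Relay}(q,1)$.

Now take any protocol for the game of size $L$, with any number of players, and delete its unreachable nodes. At each internal node, call an edge *default* if it is taken by the smallest input in the speaker's current set. Contract all default edges. The result is a rooted subtree of $B_q$, with one vertex for each remaining leaf.

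A default edge changes none of the numbers $\min E_j$. Hence each contracted vertex $v$ has a well-defined value $s(v)=1+\sum_j\min E_j$, and $s(\text{root})=1$. For a non-root vertex $v$, let $c(v)$ be the smallest input with which the speaker takes the edge into $v$. Then
$$s(v)\le s(\operatorname{parent}(v))+c(v).$$
Suppose the input $(a,\dots,a)$ ends in $v$. Then $c(v')\le a$ for every non-root vertex $v'$ on the path to $v$. Also $a\le V\le s(v)-1$, because $(\min E_1,\dots,\min E_d)$ reaches the same leaf.

Starting from the root, we build a partial listing with $y(v)\ge s(v)$ for every listed $v$. Let $y$ be its current last value, which is also its largest. If $y<L$, the input $(y,\dots,y)$ ends in a vertex $v$ with $s(v)>y$, so $v$ is unlisted. Append the first unlisted vertex $v'$ on the path to $v$. The invariant is preserved, since
$$y(v')=y+y(\operatorname{parent}(v'))\ge c(v')+s(\operatorname{parent}(v'))\ge s(v').$$
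The process therefore ends with $y\ge L$. Extending the listing to all of $B_q$ cannot decrease its value, so Lemma 4.1 gives $L\le g_q$. □

### 4.2 The Error of Relay-Reduce

**Theorem 4.3.** *Let $\lambda$ be a positive integer, and let $w\ge2\lambda K^q$ be a multiple of $\lambda$ and of $N$. Then Relay-Reduce is a $(q,\lambda,1)$-scheme, and its answer never exceeds that of Elastic with ratio $\lambda$. For every stream and every light key,*
$$\mathbb E[\operatorname{Ans}]\le K^q(N+3)\,\lambda^{1/G}\,\bar A .$$

*Proof.* The output $V$ is at least the level of one of the $d$ queried blocks, so $t_V\ge\min_jA[x_j]$. The $d$ group maxima satisfy the same inequality, and their minimum is Elastic's answer. This proves the first two claims.

Let $e$ be light, and let $A'$ be the sketch without $e$. Its hash values $x$ are uniform and independent of $A'$. The key adds at most $df_e\le\bar A$ to the array in total. Let $Z_j$ be the sum of $A'$ over the block containing $x_j$, so that $\mathbb E[Z_j\mid A']\le N\bar A$. If this block has level at least $a\ge1$, then $Z_j>Nr^a\bar A$.

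Fix a reachable leaf with box $\prod_jE_j$ and output $V$, and put $a_j=\min E_j$. Correctness of the protocol gives $V\le\sum_ja_j$. Let $F_j$ be the event $Z_j>Nr^{a_j}\bar A$ if $a_j\ge1$, and the sure event otherwise. Reaching the leaf implies every $F_j$. Given $A'$, these events are independent, and Markov's inequality gives $\Pr[F_j\mid A']\le r^{-a_j}$.

If $V\le G-2$, the leaf contributes at most $t_Vr^{-V}\le(N+1)r\bar A$ to the expectation.

If $V=G-1$, the answer is at most $\bar A+Z_1+Y$, where $Y$ is the sum of $A'$ over the part of $x_1$'s group outside $x_1$'s block. Condition on $x_1$ and on which hash values of the other keys fall in that block. This determines $Z_1$, and their remaining hash values are uniform outside the block. The conditional mean of $Y$ is thus at most $\lambda dn/(w-N)\le2\lambda\bar A$. Since $r^{a_1}\le\lambda$, the leaf contributes at most
$$
\begin{aligned}
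r^{-(a_2+\dots+a_d)}\,\mathbb E\big[(\bar A+Z_1+Y)\mathbf 1_{F_1}\big]
&\le r^{-(a_1+\dots+a_d)}\,(1+Nr^{a_1}+2\lambda)\bar A\\
&\le r^{-(G-1)}(N+3)\lambda\bar A=(N+3)r\bar A .
\end{aligned}
$$
Summing over at most $K^q$ leaves completes the proof. □

### 4.3 A Lower Bound for Every Scheme

A general scheme need not resemble a protocol. It might, for example, read a cell at address $x_1+x_2$ that holds a parity of many counters. The next lemma shows that it nevertheless behaves like a mixture of protocols on most products of parts of a suitable partition of $[w]$. The partition depends on the stored indicators, but it always comes from a short list.

For $F:[w]^d\to\mathbb R$, define
$$\|F\|=\max_{\text{boxes }E}\big|\mathbb E_x[F(x)\mathbf 1_E(x)]\big|,$$
where $x$ is uniform. A *labelled decoder* $D$ is a family of trees $T_x$ as in §2.1 whose leaves carry labels in $\{0,\dots,G\}$. Write $D(x,I)$ for the label reached when the indicator array is $I$.

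**Lemma 4.4.** *Given $d,q,K,\beta$ and $\theta,\xi>0$, there is a number $P$ with the following property. For every $w$ and every labelled decoder $D$ on at most $\beta w$ indicators, there is a list of at most $\exp(\theta w)$ partitions of $[w]$, each with at most $P$ parts, such that the following holds.*

*For every $I$, there are a listed partition $\Pi$ and finitely many triples $(X_\tau,D_\tau,p_\tau)$ for which:*

- *(a) The sets $X_\tau\subseteq[w]^d$ are disjoint, $D_\tau$ is a protocol with inputs in $[w]$ and outputs in $\{0,\dots,G\}$, and $D(x,I)=D_\tau(x)$ on $X_\tau$.*
- *(b) Each function $p_\tau\ge0$ is constant on every product of $d$ parts of $\Pi$. Moreover, $\sum_\tau p_\tau\le1$ and $\mathbb E_x\sum_\tau p_\tau(x)\ge7/8$.*
- *(c) $\sum_\tau\|\mathbf 1_{X_\tau}-p_\tau\|\le\xi$.*

The proof is in Appendix B.

For integers $L\ge1$ and $r\ge4$, let $\sigma(L,r)$ be a stream with $\lceil4w/(dr^a)\rceil$ keys of frequency $r^a$ for each $a=1,\dots,L$. For its sketch $A$, put $S_0=[w]$ and $S_a=\{i:A[i]\ge r^a\}$ for $a\ge1$.

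**Lemma 4.5.** *If $w\ge dr^L$, then $\sigma(L,r)$ has $\bar A\le5L$. For every fixed $U\subseteq[w]$ and $1\le a\le L$,*
$$\Pr\big[\,|S_a\cap U|<r^{-a}|U|\,\big]\le\exp(-r^{-a}|U|/4).$$

*Proof.* We have $\bar A\le4L+dLr^L/w\le5L$. The keys of frequency $r^a$ throw at least $4wr^{-a}$ independent balls into $[w]$. Every occupied position lies in $S_a$, and each position is occupied with probability at least $1-\exp(-4r^{-a})\ge2r^{-a}$.

Occupancy indicators are negatively associated, so any sum $X$ of them satisfies the Chernoff bound $\Pr[X\le\mathbb EX/2]\le\exp(-\mathbb EX/8)$ [19]. Apply this to the positions in $U$. □

**Theorem 4.6.** *Fix $d,q,K,\beta$ and $\lambda\ge100\,dG^24^G$. For all sufficiently large $w$, there is a stream on which every $(q,\lambda,\beta)$-scheme satisfies, for each absent key,*
$$\mathbb E[\operatorname{Ans}]\ \ge\ \frac1{40\,GK^N}\left(\frac{\lambda}{100\,dG^2}\right)^{1/G}\bar A .$$
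*The bound also holds if the representatives are replaced by a string of $\lfloor2w/\lambda\rfloor$ bits that is read for free and on which the trees and their answers depend arbitrarily.*

*Proof.* Use the stream $\sigma(G,r)$, and set
$$r=\left\lfloor\Big(\frac{\lambda}{100\,dG^2}\Big)^{1/G}\right\rfloor,\qquad \Lambda=r^{dG+1},\qquad \theta=\frac1\lambda,\qquad \xi=\frac{K^{-N-q}}{16\Lambda}.$$

**Step 1: Rounding the answers.** The *rank* of a number is the largest $a\in\{1,\dots,G\}$ for which it is at least $r^a$, or 0 if there is none. Label each leaf by the rank of its answer. Rank commutes with minimum, so the ranks of the representatives determine all labels.

The scheme therefore gives at most $(G+1)^{2w/\lambda}$ labelled decoders. The same count holds for the variant with a free string. Apply Lemma 4.4 to each of them. Together, the lists contain at most $\exp(3Gw/\lambda)$ partitions, all fixed before the hash values are drawn.

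**Step 2: All listed partitions are fair.** Call a part $Q$ *good* if $|S_a\cap Q|\ge r^{-a}|Q|$ for all $0\le a\le G$. Call a partition *fair* if its good parts cover at least a $1-1/(8d)$ fraction of $[w]$.

An unfair partition has, for some $a$, a union of parts $U$ with $|U|>w/(8dG)$ and $|S_a\cap U|<r^{-a}|U|$. By Lemma 4.5, the probability that some listed partition is unfair is at most
$$G\,2^P\exp\left(\frac{3Gw}\lambda-\frac{w}{32\,dG\,r^G}\right)\le G\,2^P\exp\left(-\frac{Gw}{8\lambda}\right).$$
This is below $1/2$ for large $w$. Fix hash values of the stream's keys for which all listed partitions are fair.

**Step 3: Every protocol is costly on a product of good parts.** Define the cost of label $V$ at $x$ by
$$\psi(x,V)=r^V\,\mathbf 1[V\ge1]+\Lambda\,\mathbf 1\big[V<G\text{ and }x\in S_{V+1}^d\big].$$
The first term is at most any answer of rank $V$. The second is a penalty for underestimating.

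Let $Q_1,\dots,Q_d$ be good parts, and let $D'$ be a protocol with inputs in $[w]$ and outputs in $\{0,\dots,G\}$. We claim that
$$\text{the average of }\psi(x,D'(x))\text{ over }Q_1\times\dots\times Q_d\text{ is at least }K^{-N}r.\tag{2}$$

Suppose player $j$ speaks at $N_j$ nodes, so that $\sum_jN_j=N$. For each $0\le a\le G$, the pigeonhole principle gives a set $Q_{j,a}\subseteq S_a\cap Q_j$ of size at least $K^{-N_j}r^{-a}|Q_j|$ whose elements send identical messages at all those nodes.

Letting input $a$ send these messages defines a protocol with inputs in $\{0,\dots,G\}$. By the maximality of $G$, it violates the rule of the game on some input $u$. Let $V$ be its output there. Then $D'$ outputs $V$ throughout $\prod_jQ_{j,u_j}$, a box of relative measure at least $K^{-N}r^{-\sum_ju_j}$.

- If $V>\sum_ju_j$, then $\psi\ge r^{1+\sum_ju_j}$ on this box.
- If $V<\min_ju_j$, then the box lies in $S_{V+1}^d$, so $\psi\ge\Lambda\ge r^{1+\sum_ju_j}$ on it.

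In both cases, (2) follows.

**Step 4: Returning to the scheme.** Let $D$ and $I$ be the labelled decoder and the indicators produced from this sketch. Take the objects given by Lemma 4.4, and write $\psi_\tau(x)=\psi(x,D_\tau(x))$.

Products of good parts have total measure at least $7/8$. By (b), $\sum_\tau p_\tau$ has mass at least $3/4$ on them. Hence (2) gives
$$\sum_\tau\mathbb E_x[p_\tau\psi_\tau]\ge\tfrac34K^{-N}r .$$
Each $\psi_\tau$ is a combination of at most $2K^q$ box indicators, two per leaf, with coefficients in $[0,\Lambda]$. By (a) and (c),
$$\mathbb E_x\,\psi(x,D(x,I))\ge\sum_\tau\mathbb E_x[\mathbf 1_{X_\tau}\psi_\tau]\ge\tfrac34K^{-N}r-2K^q\Lambda\xi\ge\tfrac58K^{-N}r .$$
By (1), the penalty occurs only on tuples with a repeated entry, which have measure at most $d^2/w$. Thus $\mathbb E_x\operatorname{Ans}(x)\ge K^{-N}r/2$ for large $w$.

The hash values of an absent key are uniform and independent of $A$. By Step 2, its expected answer is at least $K^{-N}r/4$. The theorem follows from $\bar A\le5G$ and the definition of $r$. □

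Theorems 4.3 and 4.6 together show that, under their assumptions, the optimal loss is $\Theta(\lambda^{1/G})$, with constants depending only on $d,q,K$. In particular, a constant factor more indicator memory does not improve the exponent. The last sentence of Theorem 4.6 also covers arbitrary decoding of $b$-bit representatives, with $\lambda/b$ in place of $\lambda$.

### 4.4 A Lower Bound for Cluster-Reduce

**Theorem 4.7.** *Fix $d$ and $K$, and let $\Delta=1+d+\dots+d^{K-1}$. Let $\lambda\ge8\Delta4^\Delta$ be an integer, and let $w\ge d\lambda$ be a multiple of $\lambda$. There is a stream on which Cluster-Reduce, under any classification strategy, gives each absent key an expected answer of $\Omega(\lambda^{1/\Delta}\bar A)$.*

*Proof.* Use $\sigma(\Delta,r)$ with $r=\lfloor(\lambda/(8\Delta))^{1/\Delta}\rfloor$. Call a group good if it contains at least $r^{-a}\lambda$ positions of $S_a$ for every $0\le a\le\Delta$. By Lemma 4.5, the fraction $\phi$ of good groups satisfies $\mathbb E\phi\ge1-\Delta\exp(-2\Delta)\ge1/2$.

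Put $a_0=0$ and $a_{i+1}=1+da_i$, so that $a_K=\Delta$. A good group meets $S_\Delta$, so one of its $K$ candidates is at least $r^\Delta$. Consequently, one of the $K$ intervals
$$[0,r^{a_1}),\ [r^{a_1},r^{a_2}),\ \dots,\ [r^{a_{K-1}},r^{a_K})$$
contains no candidate. If it is the interval ending at $r^{a_{i+1}}$, then every position of $S_{a_i}$ in the group receives a value of at least $r^{a_{i+1}}$.

Some $i$ works for at least a $\phi/K$ fraction of all groups. Therefore
$$\mathbb E_x\operatorname{Ans}(x)\ge(\phi\,r^{-a_i}/K)^d\,r^{a_{i+1}}=(\phi/K)^d\,r .$$
By Jensen's inequality, the expectation is at least $(2K)^{-d}r$. Finally, $\bar A\le5\Delta$. □

Since $g_{d-1}\ge d$, we have $g_d\ge d\Delta$. Relay-Reduce with $q=d$ therefore has a strictly smaller exponent than Cluster-Reduce for every $d\ge2$ and every indicator length.

## 5 CONCLUSION

For light keys in wide, randomly hashed CM sketches, the min–sum game determines the optimal error exponent of one-sided compression with linear indicator memory and a fixed number of probes. With 1-bit indicators and at most one probe per hash function, the exponents are $1/2,1/6,1/42,\dots$, and Relay-Reduce attains them.

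We leave three questions open. Is there a closed form for $G$ when $q>d\ge2$? Does Theorem 4.6 hold for $w$ polynomial in $\lambda$? Does the exponent change if the compressor also knows the keys?

## A PROOF OF LEMMA 4.1

**Ordering affine maps.** We use the classical adjacent-interchange rule from scheduling. A map $z\mapsto\alpha z+\gamma$ with $\alpha\ge1$ and $\gamma>0$ has *index* $\gamma/(\alpha-1)\in(0,\infty]$. Applying it just before $z\mapsto\alpha'z+\gamma'$, rather than just after, changes the result by $\gamma(\alpha'-1)-\gamma'(\alpha-1)$. Hence a composition of such maps is largest when they are applied in order of nonincreasing index.

For a rooted tree $T$ with child subtrees $T_1,\dots,T_k$, define $M(T)$ recursively as the largest result of applying the maps $z\mapsto(z+1)M(T_i)$ to 1, once each. A single vertex has $M(T)=1$.

We have $M(B_q)=g_q$ by induction. Indeed, the indices $g_k/(g_k-1)$ decrease with $k$, and $K-1$ applications of $z\mapsto(z+1)g_k$ take $g_k$ to $g_{k+1}$. It remains to show that no listing of $T$ has value above $M(T)$, that is, interleaving subtrees does not help.

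**A stronger claim.** A *state* is a number $y$ together with a family of pairs $(T,b)$, where $T$ is a rooted tree and $0<b\le y$. A *move* chooses a pair $(T,b)$, replaces it by the pairs $(T_i,y+b)$ for the child subtrees $T_i$, and replaces $y$ by $y+b$. A *play* continues until no pair remains. Listings of $T$ correspond to plays starting from $y=1$ and the pairs $(T_i,1)$.

Associate with $(T,b)$ the map $z\mapsto(z+b)M(T)$, whose index exceeds $b$. We claim that the final value of any play is at most the result of applying the maps of the initial pairs to $y$ in the best order. This claim implies the lemma.

**Induction on the total number of vertices.** The empty family is trivial. Otherwise, let the first move choose $(T,b)$, and put $y'=y+b\ge2b$ and $M=M(T)$. By induction, the final value is at most the result of applying the maps of the new state to $y'$ in order of nonincreasing index. If $T$ is a single vertex, then $y'=(y+b)M$, and we are done.

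Otherwise, let $\varphi_i(z)=(z+y')M_i$, for $i=1,\dots,k$, be the maps of the child subtrees of $T$, numbered as they occur in that order. Call the other maps that occur before $\varphi_k$ *early*.

Each early map has index above $y'\ge2b$, so it sends $-2b$ to a value at least $-2b$. The same holds for the composition $z\mapsto\alpha z+\gamma$ of the early maps, which is the identity if there are none. Thus
$$(\alpha-1)b\le\gamma/2.\tag{3}$$
Put $M_0=M_1\cdots M_k$. The definition of $M$ gives
$$2M_0\le M_0+\sum_{i=1}^kM_iM_{i+1}\cdots M_k\le M.\tag{4}$$

Expand the value obtained just after $\varphi_k$. The terms containing $y'$ are multiplied by early slopes whose product is at most $\alpha$. The constant terms of the early maps contribute at most $\gamma M_0$. By (4) and then (3), this value is at most
$$\alpha My'+\gamma M/2=M(\alpha y+\alpha b+\gamma/2)\le M(\alpha y+\gamma+b).$$
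The right side is the result of applying the early maps to $y$ and then the map of $(T,b)$. The maps after $\varphi_k$ are increasing, so applying them preserves the inequality. □

## B PROOF OF LEMMA 4.4

We call the positions of the indicator array *cells*.

**Constants.** Choose $\delta\in(0,1/2)$ with $2\delta\beta\ln(2K/\delta)\le\theta$. Put $\eta_0=1$. For $0\le k<8N$, define
$$H_k=\Big(\frac{dN}{\eta_k}+K\Big)^N(G+1)^{K^q},\qquad \varepsilon_k=\frac{\xi}{3H_k},\qquad \eta_{k+1}=\min\left\{\frac{\eta_k}2,\ \frac{(\varepsilon_k\delta^N)^{2^d}}{2^{d+2}NH_k}\right\}.$$
Let $P=\max_k2^{d/\varepsilon_k^2}$. None of these numbers depends on $w$ or $D$.

**Step 1: Owned and diffuse cells.** For a cell $c$, let
$$\pi_{j,i}(c)=\Pr_x[\,c\text{ occurs in }T_x\mid x_j=i\,].$$
Then $\sum_c\pi_{j,i}(c)\le N$. The *weight* of a cell $c$ in $T_x$ is $\max_j\pi_{j,x_j}(c)$.

Each tree contains at most $N$ cells, and the $8N$ intervals $(\eta_{k+1},\eta_k]$ are disjoint. So for some $k$, at most $1/8$ of the tuples $x$ have a cell with weight in $(\eta_{k+1},\eta_k]$. Fix this $k$, discard those tuples, and write $H=H_k$ and $\varepsilon=\varepsilon_k$.

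For each $(j,i)$, fix an ordered list $\mathcal L_{j,i}$ of the cells with $\pi_{j,i}(c)>\eta_k$. It has at most $N/\eta_k$ entries. For a retained tuple $x$, every cell of $T_x$ is of one of two kinds:

- It is *owned* if it lies in some $\mathcal L_{j,x_j}$. Its owner is the least such $j$.
- It is *diffuse* if its weight is at most $\eta_{k+1}$.

Let $C(x)$ be the set of diffuse cells of $T_x$, with $C(x)=\emptyset$ for discarded tuples. For all $c,j,i$,
$$\Pr[\,c\in C(x)\mid x_j=i\,]\le\eta_{k+1}.\tag{5}$$
Indeed, this probability is at most $\pi_{j,i}(c)$, and it is zero if $\pi_{j,i}(c)>\eta_{k+1}$. Nothing so far depends on $I$.

**Step 2: Types and protocols.** Given $I$, the *type* of a retained tuple $x$ records:

- at each node with an owned cell, the owner $j$ and the cell's position in $\mathcal L_{j,x_j}$;
- at each node with a diffuse cell, the value of that cell in $I$;
- at each leaf, its label.

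There are at most $H$ possible types. Let $X_\tau=X_\tau(I)$ be the set of tuples of type $\tau$.

Define $D_\tau$ as follows. At an owned node, the owner $j$ sends the value of $I$ at the recorded position of $\mathcal L_{j,x_j}$, or a fixed symbol if the list is too short. This message depends only on $x_j$, since $I$ is fixed. At a diffuse node, player 1 sends the recorded value. The leaves output the recorded labels. Then (a) holds.

**Step 3: A bound on the norm.** There are random tuples $x^1,\dots,x^{2^d}$ such that, for every $F$,
$$\|F\|^{2^d}\le\mathbb E\prod_{s=1}^{2^d}F(x^s).\tag{6}$$
Each tuple consists of $d$ distinct variables from a pool of independent uniform variables. Any two tuples share at most one variable, and a shared variable occupies the same coordinate in both.

To see this, start from $\mathbb E[F(x)\prod_j\mathbf 1_{E_j}(x_j)]$ and perform rounds $j=1,\dots,d$. In round $j$, condition on all variables in coordinate $j$. The factors $\mathbf 1_{E_j}$ are then fixed and at most 1. By Cauchy–Schwarz, the square of the current expectation is at most the mean square of the conditional expectation of the remaining factors. Write this mean square using two independent copies of all variables outside coordinate $j$.

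Each round doubles the family of tuples. Two tuples in different copies can share only a variable in coordinate $j$, so the stated property is preserved. After $d$ rounds, all the factors $\mathbf 1_{E_j}$ are gone, and (6) follows.

**Step 4: Fingerprints.** Fix $I$. Form a set $\Omega$ by including each cell independently with probability $\delta$. Put
$$W(x)=\delta^{-|C(x)|}\,\mathbf 1[C(x)\subseteq\Omega],\qquad F_\tau=\mathbf 1_{X_\tau}\cdot(W-1).$$
Then $\mathbb E_\Omega W(x)=1$ and $|F_\tau|\le\delta^{-N}$.

Apply (6) to $F_\tau$ and average over $\Omega$. If $C(x^1)$ is disjoint from every other $C(x^s)$, then $F_\tau(x^1)$ has mean zero and is independent of the other factors. Such tuples contribute zero.

For $s\ne1$, condition on the variable shared by $x^1$ and $x^s$, if there is one. The two tuples are then independent, so (5) shows that $C(x^1)$ meets $C(x^s)$ with probability at most $N\eta_{k+1}$. Therefore
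$$\mathbb E_\Omega\|F_\tau\|^{2^d}\le2^dN\eta_{k+1}\,\delta^{-N2^d}\le\frac{\varepsilon^{2^d}}{4H}.$$

By Markov's inequality and a union bound, all types satisfy $\|F_\tau\|\le\varepsilon$ with probability at least $3/4$. Also $|\Omega|\le2\delta\beta w$ with probability at least $1/2$. Fix an $\Omega$ with both properties, and call $(\Omega,I|_\Omega)$ the *fingerprint* of $I$. The number of possible fingerprints is at most
$$\sum_{i\le2\delta\beta w}\binom{\lfloor\beta w\rfloor}{i}K^i\le(2K/\delta)^{2\delta\beta w}\le\exp(\theta w).$$

The fingerprint determines the function $\mathbf 1_{X_\tau}W$. Indeed, whenever $W(x)\ne0$, every cell value needed to determine the type of $x$ is part of $I|_\Omega$. So if $I$ and $I'$ have the same fingerprint, then
$$\|\mathbf 1_{X_\tau(I)}-\mathbf 1_{X_\tau(I')}\|\le2\varepsilon\quad\text{for every }\tau.\tag{7}$$

**Step 5: One partition per fingerprint.** For each fingerprint that occurs, choose one array $I'$ having it. Given a partition $\Pi$ of $[w]$, let $p_\tau$ be the average of $\mathbf 1_{X_\tau(I')}$ on each product of $d$ parts. These functions satisfy (b), because the sets $X_\tau(I')$ partition the retained tuples.

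Start with the one-part partition. While some $\tau$ has $\|\mathbf 1_{X_\tau(I')}-p_\tau\|>\varepsilon$, refine $\Pi$ by the $d$ sides of a witnessing box $E$. This multiplies the number of parts by at most $2^d$. The new average $p_\tau'$ satisfies $|\mathbb E[(p'_\tau-p_\tau)\mathbf 1_E]|>\varepsilon$, and hence
$$\mathbb E[(p'_\tau)^2]-\mathbb E[p_\tau^2]=\mathbb E[(p'_\tau-p_\tau)^2]>\varepsilon^2 .$$
Refinement decreases no term of $\sum_\tau\mathbb E[p_\tau^2]$, and this sum is at most 1. The process therefore stops within $1/\varepsilon^2$ steps, with at most $P$ parts. Put the final partition on the list.

For every $I$ with this fingerprint, (7) gives $\|\mathbf 1_{X_\tau(I)}-p_\tau\|\le3\varepsilon$. Summing over at most $H$ types proves (c). □
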